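# Worst-case average coverage of credible intervals in nonparametric monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In monotone regression, projection-posterior credible intervals have been found to overcover at points where the regression function has a positive derivative. We determine what remains of this property when the function is only assumed to be bounded and monotone. Suppose that the design density is positive and continuous, the errors are sub-Gaussian, and the prior has $J$ steps with $n^{1/3}\ll J\ll n^{1/2}$. We show that the worst-case expected fraction of the curve missed by the $(1-\gamma)$-credible intervals is, in the large-sample limit, $\gamma^{\kappa+o(1)}$ as $\gamma\to0$. The exponent is a universal constant with $1/2\le\kappa<0.675$, determined by the probability that one Brownian motion stays above the frozen path of another. Every function with a flat piece attains it. Thus the intervals undercover at high credibility, but raising the credibility restores average coverage uniformly, without nuisance parameters. The guarantee cannot be made pointwise: for a function drawn from a Dirichlet process with uniform base measure, the coverage has lower limit zero at almost every point. Neither exponent in the range of $J$ can be improved.

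*Key words and phrases.* Monotonicity, projection-posterior, average coverage, Cox phenomenon, persistence exponent.

## 1. Introduction

Consider the regression model $Y=f(X)+\varepsilon$, where $X\in[0,1]$ and $f$ is nondecreasing. A main attraction of this model is that $f$ can be estimated without any smoothness. Much of the distribution theory nevertheless assumes a positive derivative at the point of interest, as in the limit theorem of Brunk [5]. Other limits arise on flat pieces (see Carolan and Dykstra [7] for densities), and in general the accuracy depends on the growth of $f$ on each side of the point (Cator [8]).

The coverage of nonparametric credible sets is delicate. In a Gaussian model, Cox [10] showed that it can have lower limit zero for almost every parameter drawn from the prior. Chakraborty and Ghosal [9] found the opposite behavior in monotone regression. They put a conjugate prior on functions with $J$ steps, $n^{1/3}\ll J\ll n^{2/3}$, and isotonized each posterior draw. At a point with positive derivative, their $(1-\gamma)$-credible interval misses with limiting probability $2A(\gamma/2)$, where $A$ is a universal distribution function. Their Monte Carlo tables give $2A(\gamma/2)<\gamma$, so they proposed lowering the credibility.

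Wang and Ghosal [17] extended this theory to several predictors, allowing vanishing derivatives and flat coordinates. Groeneboom and Jongbloed [12] recast the method as a percentile bootstrap with the same limit. These results concern a fixed function at a point where it has a prescribed local expansion. Wang, Marriott and Li [16] studied percentile intervals for finite-dimensional constrained parameters.

We ask what can be guaranteed over all bounded monotone functions. Our criterion is coverage averaged across the function, which goes back to Wahba [15] and Nychka [14]; see also Cai, Low and Ma [6]. If the derivative is positive almost everywhere, the result of [9] and dominated convergence show that the expected missed fraction tends to $2A(\gamma/2)$. One might hope that $\gamma$, or a multiple of it, is a bound in general.

We show that this is false and find the correct power. For $n^{1/3}\ll J\ll n^{1/2}$, the limiting worst-case missed fraction is $\gamma^{\kappa+o(1)}$ as $\gamma\to0$, where $1/2\le\kappa<0.675$. Uniform average coverage $1-\alpha$ therefore requires, and is achieved by, a credibility of $1-\alpha^{1/\kappa+o(1)}$. This correction goes in the opposite direction to that of [9]. Inflating the posterior variance by a factor above $3$ restores nominal average coverage at high credibility, while a factor of $1.9$ does not. Two examples show that neither the averaging nor the restriction on $J$ can be dropped.

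The exponent comes from points at which $f$ is nearly constant over a much longer stretch on one side than on the other. A length ratio above $T$ occurs on a fraction at most $2/T$ of the domain, whatever $f$ is. At a point with ratio $T$, a posterior tail probability behaves like the conditional probability $p(T)$ that the posterior noise stays above the sampling noise for time $T$. Balancing the two effects gives the equation $\mathrm E\,p(T)^{-\kappa}=T^{1+o(1)}$.

Mallein and Miłoś [13] proved that $p(T)$ has an almost sure decay exponent, and we borrow their idea of obtaining subadditivity from a terminal constraint. Integer moments of $p(T)$ are survival probabilities in the pursuit problem of Bramson and Griffeath [3]. We need negative moments, which we bound using an inequality of Borell [2] and square-root boundaries of the kind studied by Breiman [4].

Section 2 describes the setting, Section 3 states the results and Section 4 evaluates the bounds on $\kappa$. Proofs are in Section 5, with two auxiliary lemmas in the Appendix.

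## 2. Notation, assumptions and the posterior

We write $a_n\ll b_n$ if $a_n/b_n\to0$. For $K>0$, let $\mathcal F(K)$ be the class of nondecreasing functions from $[0,1]$ to $[-K,K]$. The data $D_n$ are generated as in [9].

**Assumption D.** We observe $(X_i,Y_i)$, $i\le n$, with $Y_i=f_0(X_i)+\varepsilon_i$. The $X_i$ are i.i.d. from a distribution $G$ on $[0,1]$ with a continuous density $g$ satisfying $0<a_1\le g\le a_2$. The $\varepsilon_i$ are i.i.d., sub-Gaussian and independent of the $X_i$, with mean zero and variance $\sigma_0^2>0$.

The design and error distributions are fixed throughout. Let $I_k=((k-1)/J,k/J]$, and let $N_k$ and $\bar Y_k$ be the number of observations and the mean response in $I_k$. The prior on $f=\sum_k\theta_k\mathbb 1_{I_k}$ makes the $\theta_k$ independent $\mathrm N(\zeta_k,\sigma^2\lambda_k^2)$, with $|\zeta_k|$, $\lambda_k$ and $1/\lambda_k$ uniformly bounded.

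Put $w_k=N_k/(N_k+\lambda_k^{-2})$. A posterior draw, with its variance multiplied by a fixed $v\ge1$, satisfies
$$
N_k\theta_k=N_k\bar Y_k+w_k\lambda_k^{-2}(\zeta_k-\bar Y_k)+\sigma\sqrt{vw_kN_k}\,\xi_k, \tag{2.1}
$$
where the $\xi_k$ are independent standard normal variables. **The method of [9] is the case $v=1$.**

The value of $\sigma$ is either the marginal maximum likelihood estimate or a posterior draw under the inverse-gamma prior of [9]. We use only that $\sigma\to\sigma_0$ in probability, uniformly over $\mathcal F(K)$, when $1\ll J\ll n$ ([9], Lemma A.1).

Let $\theta^*$ minimize $\sum_kN_k(\theta_k-\theta_k^*)^2$ over nondecreasing vectors, and let $f^*=\sum_k\theta_k^*\mathbb 1_{I_k}$. Any convention may be used for empty bins. We write $\Pi(\cdot\mid D_n)$ for the conditional law of the draw and $\mathrm P$ for the joint law of the data and the draw. Let $I_{n,\gamma}(x)$ be the closed interval between the $\gamma/2$ and $1-\gamma/2$ posterior quantiles of $f^*(x)$.

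## 3. Uncertainty quantification over all monotone functions

Define the expected missed fraction and its limiting worst case by
$$
M_n(f_0,\gamma)=\int_0^1\mathrm P\big(f_0(x)\notin I_{n,\gamma}(x)\big)\,dG(x),
\qquad
\overline M(\gamma)=\limsup_{n\to\infty}\sup_{f_0\in\mathcal F(K)}M_n(f_0,\gamma).
$$

Let $W_1,W_2$ be independent two-sided standard Brownian motions, let $S=W_1+\sqrt v\,W_2$, and set
$$
p(T)=\mathrm P\big(S(t)\ge-1\text{ for all }t\in[0,T]\mid W_1\big).
$$
Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$ for the standard normal weight, and let $z_k$ be its largest zero.

**Proposition 3.1.** *For $0\le s<v$, the limit*
$$
\Lambda(s)=\lim_{T\to\infty}\frac{\log\mathrm E\,p(T)^{-s}}{\log T}
$$
*exists. The function $\Lambda$ is convex, continuous and strictly increasing, and for every integer $k\ge1$,*
$$
\frac{ks}{2}-\frac{s(1+v)z_k^2}{8(1+s)}\ \le\ \Lambda(s)\ \le\ \frac{s(1+v)}{2(v-s)}. \tag{3.1}
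$$
*The equation $\Lambda(\kappa)=1$ has a unique solution $\kappa=\kappa(v)\in(0,v)$.*

Section 4 deduces from (3.1) that
$$
\tfrac12\le\kappa(1)<0.675,\qquad \kappa(v)<1\ \text{ if } v\le1.9,\qquad \kappa(v)>1\ \text{ if } v>3. \tag{3.2}
$$
The main result identifies $\kappa$ as the exponent of the worst-case missed fraction.

**Theorem 3.2.** *Let Assumption D hold and $n^{1/3}\ll J\ll n^{1/2}$.*

(a) *For $0<s<\kappa$, there is a constant $C$, depending only on $s$ and $v$, such that $\overline M(\gamma)\le C\gamma^s$ for all $\gamma\in(0,1)$.*

(b) *For $s>\kappa$, there is $\gamma_0>0$, depending only on $s$ and $v$, with the following property. If $f_0\in\mathcal F(K)$ is constant on an interval of $G$-measure $G_0>0$, then*
$$
\liminf_{n\to\infty}M_n(f_0,\gamma)\ge G_0\gamma^s\qquad\text{for all }\gamma<\gamma_0.
$$
*The same bound holds with $G_0=1$ along the sequence $f_{0,n}(x)=x/n$.*

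*In particular, $\log\overline M(\gamma)/\log\gamma\to\kappa$ as $\gamma\to0$.*

Part (a) allows jumps, singular components and dependence of $f_0$ on $n$. None of these produces a worse exponent than a constant function does. By (b), restricting to smooth, strictly increasing functions does not improve the worst-case exponent.

Since $\overline M$ is nondecreasing, the theorem and (3.2) give the following.

**Corollary 3.3.** *Assume the conditions of Theorem 3.2.*

(a) *If $v\le1.9$ and $f_0\in\mathcal F(K)$ has a flat piece, then $\gamma^{-1}\liminf_nM_n(f_0,\gamma)\to\infty$ as $\gamma\to0$.*

(b) *If $v>3$, then $\overline M(\gamma)\le\gamma$ for all sufficiently small $\gamma$.*

(c) *For each $\alpha\in(0,1)$, some $\gamma>0$ depending only on $\alpha$ and $v$ gives $\overline M(\gamma)\le\alpha$. Moreover, $\sup\{\gamma:\overline M(\gamma)\le\alpha\}=\alpha^{1/\kappa+o(1)}$ as $\alpha\to0$. For $v=1$, we have $1.48<1/\kappa\le2$.*

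The level in (c) does not depend on $n$. For $v=1$, the recalibrated intervals therefore keep length $O_P(n^{-1/3})$ at interior points with positive derivative, by Theorem 3.3 of [9].

No fixed level gives a guarantee at almost every point, because a form of the Cox phenomenon returns.

**Theorem 3.4.** *Let Assumption D hold and $n^{1/3}\ll J\ll n^{1/2}$. Let $f_0$ be the distribution function of a Dirichlet process whose base measure is Lebesgue measure on $[0,1]$. For almost every $f_0$, at almost every $x$,*
$$
\liminf_{n\to\infty}\mathrm P\big(f_0(x)\in I_{n,\gamma}(x)\big)=0\qquad\text{for all }\gamma\in(0,1),
$$
*where the probability is computed with $f_0$ fixed.*

For such a function and small $\gamma$, most points are well covered at each large sample size. Yet almost every point is badly covered along some sequence of sample sizes.

Finally, the range of $J$ is sharp apart from its endpoints, and is narrower than the range for pointwise theory in [9].

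**Proposition 3.5.** *Under Assumption D, $M_n(f_0,\gamma)\to1$ for every $\gamma\in(0,1)$ in each of the following cases:*

(a) *$1\ll J\ll n^{1/3}$ and $f_0(x)=Kx$;*

(b) *$n^{1/2}\ll J\ll n^{2/3}$, all $\zeta_k=0$, and $f_0\equiv K$.*

## 4. Numerical bounds for the exponent

The upper bound in (3.1) equals $1$ at $s=2v/(3+v)$, so
$$
\kappa(v)\ge\frac{2v}{3+v}.
$$
This gives $\kappa(1)\ge1/2$, and $\kappa(v)>1$ for $v>3$.

Next take $k=4$, for which $z_4^2=3+\sqrt6$. As $s\uparrow1$, the lower bound in (3.1) tends to $2-(1+v)(3+\sqrt6)/16$. This exceeds $1.01$ when $v\le1.9$, so then $\kappa(v)<1$.

Finally, $z_{12}=\sqrt2\times3.8897248\ldots$ by [1], Table 25.10, so $z_{12}^2<30.26$. For $v=1$,
$$
\Lambda(0.675)\ge4.05-\frac{0.675\times30.26}{6.7}>1.001.
$$
This proves (3.2).

We do not know a closed form for $\kappa$. Nor have we evaluated $C$ and $\gamma_0$ in Theorem 3.2, so we make no numerical claim about a particular level such as 95%.

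## 5. Proofs

Let $E_n$ be the event that $1/2\le N_k/(nG(I_k))\le2$ for all $k$. If $J\ll n^{2/3}$, binomial and sub-Gaussian tail bounds, with a union bound, give
$$
\mathrm P(E_n)\to1,\qquad\max_k|\bar Y_k|=O_P(1), \tag{5.1}
$$
uniformly over $\mathcal F(K)$. We work on $E_n$.

Put $Z_n(x)=\Pi(f^*(x)\le f_0(x)\mid D_n)$. The posterior law of $f^*(x)$ has no atoms, since $f^*(x)$ is one of finitely many weighted averages of the $\theta_k$. Hence a miss at $x$ occurs if $Z_n(x)<\gamma/2$, and only if $\min\{Z_n(x),1-Z_n(x)\}\le\gamma/2$.

Fix $x\in I_j$, an anchor $b\in\{0,\dots,J\}$ and a scale $m>0$. For $0\le i\le J$, define
$$
t_i=\frac1m\sum_{k=i+1}^bN_k,\qquad
V_i=\sum_{k=i+1}^b\frac{N_k(f_0(x)-\theta_k)}{\sigma_0\sqrt m},\qquad
d_i=\sum_{k=i+1}^b\ \sum_{X_l\in I_k}\frac{f_0(x)-f_0(X_l)}{\sigma_0\sqrt m}.
$$
For $i>b$, the sum $\sum_{k=i+1}^b$ means $-\sum_{k=b+1}^i$. Thus time runs leftwards from the anchor.

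By the min-max formula for isotonic regression, $\theta_j^*$ is the minimum over $i\ge j$ of the maximum over $i'<j$ of the weighted mean of $\theta_{i'+1},\dots,\theta_i$. Therefore
$$
f^*(x)\le f_0(x)\iff\min_{i\ge j}V_i\le\min_{i<j}V_i. \tag{5.2}
$$

If $1\ll J\ll n^{1/2}$ and $1\ll m\le n$, Lemma A.2 gives a coupling in which
$$
\Delta_n:=\max_i\frac{|V_i-d_i-S(t_i)|}{1+|t_i|}\to_P0. \tag{5.3}
$$
In this coupling, $W_2$ is independent of $(D_n,W_1)$, and the law of the draw given $(D_n,W_1)$ is $\Pi(\cdot\mid D_n)$.

**Proof of Theorem 3.2.** Replacing $X_i$ by $G(X_i)$ and $f_0$ by $f_0\circ G^{-1}$, we may take $G$ to be uniform. The bins become intervals $(e_{k-1},e_k]$ with lengths in $[a_1/J,a_2/J]$.

(a) The reflection $(X,Y)\mapsto(1-X,-Y)$ preserves the assumptions and exchanges the two tails. It therefore suffices to bound $\int\mathrm P(Z_n(x)\le\gamma/2)\,dx$.

Call $[y,z]\subset[0,1]$ *level* if $\sqrt{n(z-y)}\,(f_0(z)-f_0(y))\le\sigma_0$. Subintervals of level intervals are level. Define
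$$
r(x)=\sup\{h:[x,x+h]\text{ is level}\},\qquad \ell(x)=\sup\{h:[x-h,x]\text{ is level}\}.
$$
Choose $h_n$ with $1/J\ll h_n\ll n^{-1/3}$, and let $\beta=(1+\Lambda(s))/2$, so that $\Lambda(s)<\beta<1$. We claim that for each fixed $R\in\{1,2,4,\dots\}$,
$$
\limsup_{n\to\infty}\ \sup\big\{\mathrm P(Z_n(x)\le\gamma/2):f_0\in\mathcal F(K),\ r(x)\ge h_n,\ \ell(x)\le Rr(x)\big\}\le C'\gamma^sR^\beta, \tag{5.4}
$$
where $C'$ depends only on $s$ and $v$.

Take any sequence of admissible pairs $(f_0,x)$ and write $r=r(x)$. Let $b$ be the largest index with $e_b<x+r$, and set $m=nr/4$ and $T=32R$. Since $Jr\to\infty$, for large $n$ we have $b\ge j$ and $t_i\ge1$ for all $i<j$. We also have the following bounds.

- At most $12m$ design points lie in $(x,e_b]$. At each of them, $f_0(x)-f_0(X_l)\ge-\sigma_0(nr)^{-1/2}=-\sigma_0/(2\sqrt m)$.
- At design points to the left of $x$, this difference is nonnegative.
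- At most $Tm$ design points lie in $(x-2Rr,e_b]$. At any point further left, the difference exceeds $\sigma_0(2nRr)^{-1/2}=2\sigma_0/\sqrt{Tm}$, because $2Rr>\ell(x)$.

It follows that
$$
d_i\ge-6+2(t_i-T)_+/\sqrt T\qquad(i<j).
$$
Define
$$
B_T=\big\{S(t)\ge7-(t-T)_+/\sqrt T\text{ for all }t\ge1\big\}.
$$
On $B_T\cap\{\Delta_n\le1/(1+T)\}$, every $i<j$ satisfies
$$
V_i\ge1+\frac{(t_i-T)_+}{\sqrt T}-\frac{1+t_i}{1+T}\ge0=V_b.
$$
By (5.2) and (5.3), $Z_n(x)\ge\mathrm P(B_T\mid W_1)-o_P(1)$. Thus
$$
\limsup_n\mathrm P(Z_n(x)\le\gamma/2)\le\mathrm P\big(\mathrm P(B_T\mid W_1)\le\gamma\big)\le\gamma^s\,\mathrm E\,\mathrm P(B_T\mid W_1)^{-s},
$$
and Lemma 5.2 below gives (5.4).

By Lemma 5.1 below, the set $\{r<h_n\}$ has measure $o(1)$ uniformly in $f_0$. Split its complement into $\{\ell\le r\}$, the sets $\{2^{k-1}r<\ell\le2^kr\}$ for $1\le k\le k_0$, and $\{\ell>2^{k_0}r\}$. Lemma 5.1 and (5.4) yield
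$$
\limsup_n\sup_{f_0}\int_0^1\mathrm P(Z_n(x)\le\gamma/2)\,dx\le4C'\gamma^s\sum_{k=0}^{k_0}2^{-k(1-\beta)}+2^{1-k_0}.
$$
Letting $k_0\to\infty$ proves (a).

(b) Enlarge the flat interval to a maximal one, with endpoints $x_-<x_+$. It suffices to treat $G_0=x_+-x_-$. Fix $x\in(x_-,x_+)$ and put $\delta=(x_+-x)/G_0$. Take $m=n$, and let $b$ be the largest index with $e_b<x_+$.

Then $t_i=x_+-e_i+o_P(1)$ uniformly in $i$. For large $n$, all $d_i$ are nonnegative, and $d_i=0$ when $x_-<e_i<x_+$. By maximality, for each $\epsilon>0$, $d_i\to\infty$ uniformly over $e_i\notin[x_--\epsilon,x_++\epsilon]$. Thus (5.3) and the continuity of $S$ give
$$
\min_{i\ge j}V_i=\min_{[0,\delta G_0]}S+o_P(1),\qquad
\min_{i<j}V_i=\min_{[\delta G_0,G_0]}S+o_P(1).
$$
For $f_{0,n}(x)=x/n$, the same expansions hold with $x_-=0$ and $x_+=1$, since then $\max_i|d_i|\to0$.

The two Brownian minima are almost surely different. By (5.2) and scaling, $Z_n(x)$ converges in distribution to
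$$
Z(\delta)=\mathrm P(\tau\le\delta\mid W_1),\qquad\tau=\operatorname*{arg\,min}_{[0,1]}S.
$$
The portmanteau theorem and Fatou's lemma give
$$
\liminf_nM_n(f_0,\gamma)\ge G_0\,\psi(\gamma/2),\qquad\psi(u):=\int_0^1\mathrm P(Z(\delta)<u)\,d\delta.
$$
Lemma 5.3 below, applied with an exponent in $(\kappa,s)$, completes the proof. ∎

**Lemma 5.1.** *For all $f_0\in\mathcal F(K)$, $R>0$ and $h\in(0,1)$, with $|\cdot|$ denoting Lebesgue measure,*
$$
|\{\ell>Rr\}|\le2/R,\qquad|\{r<h\}|\le h+2K\sqrt{nh^3}/\sigma_0.
$$

**Proof.** The sets are measurable, since $x+r(x)$ and $x-\ell(x)$ are nondecreasing. Set $x_{-1}=x_0=0$ and $x_{k+1}=x_k+r(x_k)$. Intervals shorter than $\sigma_0^2/(4K^2n)$ are level, so this sequence reaches $1$ in finitely many steps.

Let $x_k<x<x_{k+1}$. Then $r(x)\ge x_{k+1}-x$. Also $\ell(x)\le x-x_{k-1}$. This is trivial for $k=0$, and for $k\ge1$ it holds because $[x_{k-1},x]$ is not level. Hence $\ell(x)>Rr(x)$ forces
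$$
x_{k+1}-x<(x_{k+1}-x_{k-1})/R.
$$
Summing over $k$ gives the first bound.

If $x\le1-h$ and $r(x)<h$, then $f_0(x+h)-f_0(x)>\sigma_0/\sqrt{nh}$. This increment has integral at most $2Kh$ over $[0,1-h]$, so Markov's inequality gives the second bound. ∎

**Proof of Proposition 3.1.** For $0<a<b$, let
$$
Q(a,b)=\big\{S(t)-S(a)\ge-\sqrt a\text{ on }[a,b],\ \ S(b)-S(a)\ge\sqrt b-\sqrt a\big\},
$$
and put $q(a,b)=\mathrm P(Q(a,b)\mid W_1)$.

We have $Q(a,b)\cap Q(b,c)\subset Q(a,c)$, and the two events involve disjoint increments. Hence $q(a,c)\ge q(a,b)q(b,c)$, with independent factors. By scaling, $q(a,b)$ has the law of $q(1,b/a)$. So $k\mapsto\log\mathrm E\,q(1,2^k)^{-s}$ is nonnegative and subadditive, and it is finite for $s<v$ by Lemma A.1. The limit
$$
\widetilde\Lambda(s)=\lim_{k\to\infty}\frac{\log\mathrm E\,q(1,2^k)^{-s}}{k\log2} \tag{5.5}
$$
therefore exists. It is convex, and hence continuous on $(0,v)$.

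For $T\ge2$, let $p'=\mathrm P(S(t)-S(1)\ge-1\text{ on }[1,T]\mid W_1)$, which has the law of $p(T-1)$. Clearly $q(1,T)\le p'$.

For a bound in the other direction, let $\phi(t)=(t-1)\sqrt T/(T-1)$. The event $\{S(t)-S(1)-\phi(t)\ge-1\text{ on }[1,T]\}$ is contained in $Q(1,T)$, and $\int_1^T\phi'^2\le2$. The Cameron–Martin formula for $W_2$ and Hölder's inequality give, for every $\epsilon>0$,
$$
p'\le e^{1/\epsilon}\,q(1,T)^{1/(1+\epsilon)}.
$$
Since $p$ is nonincreasing, the lower and upper limits defining $\Lambda(s)$ lie between $\widetilde\Lambda(s/(1+\epsilon))$ and $\widetilde\Lambda(s)$. Letting $\epsilon\to0$ shows that $\Lambda$ exists and equals $\widetilde\Lambda$.

By the reflection principle, $\mathrm E\,p(T)$ is of order $T^{-1/2}$. Lemma A.1 then gives the upper bound in (3.1).

For the lower bound, fix $s>0$ and $z>z_k$, and set
$$
c=\frac{z\sqrt{1+v}}{2(1+s)},\qquad H=-c\int_1^Tt^{-1/2}\,dW_1(t).
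$$
Then $H$ is centered normal with variance $c^2\log T$. By Hölder's inequality,
$$
\mathrm E\,p(T)^{-s}\ge\frac{(\mathrm E\,e^{sH})^{1+s}}{\big(\mathrm E[p(T)e^{(1+s)H}]\big)^s}. \tag{5.6}
$$
Tilting by $e^{(1+s)H}$ adds $-2(1+s)c(\sqrt t-1)$ to $W_1(t)$ on $[1,T]$. Therefore
$$
\mathrm E[p(T)e^{(1+s)H}]\le T^{(1+s)^2c^2/2}\,\mathrm P\big(B(t)\ge z\sqrt t\text{ on }[1,T]\big),
$$
where $B$ is a standard Brownian motion started at $z+(1+v)^{-1/2}$.

Stop the polynomial martingale $t^{k/2}\mathrm{He}_k(B(t)/\sqrt t)$ at $\inf\{t\ge1:B(t)<z\sqrt t\}$. The function $\mathrm{He}_k$ is positive and increasing on $[z,\infty)$, so on $\{B(1)\ge z\}$ the stopped martingale is positive after time $1$. Optional stopping gives
$$
T^{k/2}\,\mathrm{He}_k(z)\,\mathrm P\big(B(t)\ge z\sqrt t\text{ on }[1,T]\big)\le\mathrm E|\mathrm{He}_k(B(1))|.
$$
Substituting into (5.6) yields $\Lambda(s)\ge ks/2-s(1+s)c^2/2$. Letting $z\downarrow z_k$ proves (3.1).

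The case $k=1$ gives $\Lambda(s)\ge s/2$. With convexity and $\Lambda(0)=0$, this shows that $\Lambda$ is strictly increasing. Continuity at $0$ follows from the upper bound. For $k=4$, the lower bound tends to $v(2-(3+\sqrt6)/8)>1$ as $s\uparrow v$. Hence $\kappa$ exists and is unique. ∎

**Lemma 5.2.** *If $0<s<v$ and $\beta>\Lambda(s)$, then $\mathrm E\,\mathrm P(B_T\mid W_1)^{-s}\le CT^\beta$ for all $T\in\{2,4,8,\dots\}$, where $C$ depends only on $s$, $\beta$ and $v$.*

**Proof.** The event $B_T$ contains the intersection of
$$
\{S(1)\ge8\},\qquad Q(1,T),\qquad\big\{S(t)-S(T)\ge-\sqrt T-(t-T)/\sqrt T\text{ for all }t\ge T\big\}.
$$
These events involve disjoint increments. Their conditional probabilities given $W_1$ therefore multiply, and are independent random variables. The first and third events have positive probabilities that do not depend on $T$. Apply Lemma A.1 to these two, and (5.5) to the second. ∎

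**Lemma 5.3.** *For every $s'>\kappa$, we have $\psi(u)\ge u^{s'}$ for all sufficiently small $u$.*

**Proof.** We begin with the tilting argument of the Gärtner–Ellis theorem (see [11]). By convexity, we can choose $s\in(\kappa,\min\{s',v\})$ at which $\Lambda$ is differentiable. Put $\omega=\Lambda'(s)\ge1/2$, and choose $\epsilon\in(0,\omega)$ with $s(\omega+\epsilon)/(\omega-\epsilon)<s'$.

Write $p=p(T)$. For small $\eta>0$,
$$
\mathrm E[p^{-s};\,p<T^{-\omega-\epsilon}]\le T^{-\eta(\omega+\epsilon)}\,\mathrm E\,p^{-s-\eta},\qquad
\mathrm E[p^{-s};\,p>T^{-\omega+\epsilon}]\le T^{\eta(\omega-\epsilon)}\,\mathrm E\,p^{-s+\eta}.
$$
Both right sides have growth exponent $\Lambda(s)-\eta\epsilon+o(\eta)$. For a small fixed $\eta$, they are negligible compared with $\mathrm E\,p^{-s}$. On the remaining event, $p^{-s}\le T^{s(\omega+\epsilon)}$. Hence
$$
\mathrm P\big(p(T)\le T^{-\omega+\epsilon}\big)\ge T^{\Lambda(s)-s(\omega+\epsilon)-o(1)}. \tag{5.7}
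$$

Given small $u$, define $T$ by $T^{-\omega+\epsilon}=u/2$. Put $L=\log T$ and $\delta=1/(1+L^2T)$. If $\tau\le\delta$, then either $S(\delta)-\min_{[0,\delta]}S>L\sqrt\delta$, or $S(t)-S(\delta)\ge-L\sqrt\delta$ on $[\delta,1]$.

The first event has probability at most $e^{-L^2/(2+2v)}$. By scaling, the conditional probability of the second given $W_1$ has the law of $p(T)$. Markov's inequality gives
$$
\mathrm P(Z(\delta)<u)\ge\mathrm P(p(T)\le u/2)-(2/u)\,e^{-L^2/(2+2v)}.
$$
The last term decays faster than every power of $T$. Since $Z(\cdot)$ is nondecreasing and $\Lambda(s)\ge1$, (5.7) gives
$$
\psi(u)\ge\delta\,\mathrm P(Z(\delta)<u)\ge T^{-s(\omega+\epsilon)-o(1)}=u^{s(\omega+\epsilon)/(\omega-\epsilon)+o(1)}.
$$
The choice of $\epsilon$ finishes the proof. ∎

**Proof of Theorem 3.4.** Write $f_0=\Gamma/\Gamma(1)$ for a standard gamma process $\Gamma$. It is almost surely strictly increasing. Fix $x\in(0,1)$ and an integer $M\ge1$, and set
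$$
U_+=f_0(x+h/M)-f_0(x),\qquad U_-=f_0(x)-f_0(x-h).
$$
The ratio $U_+/(U_++U_-)$ has the $\mathrm{Beta}(h/M,h)$ law. As $h\to0$, this converges to the Bernoulli law with mean $1/(M+1)$.

So, with probability at least $1/(M+1)$, the inequality $U_+>MU_-$ holds for infinitely many $h\in\{1,1/2,1/3,\dots\}$. This event depends only on the increments of $\Gamma$ in arbitrarily small neighborhoods of $x$. By Blumenthal's zero-one law, it has probability one.

By Fubini's theorem, for almost every $f_0$ and almost every $x$, this holds for all $M$. By Lebesgue's differentiation theorem, we may also assume that $f_0'(x)$ is finite. Fix such a pair $(f_0,x)$, and choose $h=h_M\to0$ with $U_+>MU_-$. Put
$$
n=n_M=\lceil1/(hU_+U_-)\rceil,\qquad m=nh.
$$
As $M\to\infty$, we have $mU_+^2\to\infty$ and $mU_-^2\to0$. Since $U_+=O(h)$, also $nh^3\to\infty$, and so $Jh\to\infty$. In particular, $\max_kN_k=o(m)$.

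Apply (5.3) along this sequence with $b=j-1$. The times $t_i$ with $x-h\le i/J<x$ start at $0$, have mesh tending to zero, and eventually extend beyond $a_1/4$. They satisfy $0\le d_i\le t_i\sqrt m\,U_-/\sigma_0$. Hence
$$
\min_{i<j}V_i\le\min_{[0,a_1/4]}S+o_P(1).
$$

On the other side, only $o(m)$ design points lie in $(b/J,x+h/M]$, and at each of them $f_0(X_l)-f_0(x)\ge-U_-$. So, for some $\eta_M\to0$ and all $i\ge j$,
$$
d_i\ge-\eta_M+\sigma_0^{-1}\sqrt m\,U_+\,(|t_i|-\eta_M)_+.
$$
Here $\sqrt m\,U_+\to\infty$, while $S$ is continuous, vanishes at $0$ and is $o(|t|)$ at infinity. Therefore $\min_{i\ge j}V_i\ge-o_P(1)$.

Since $\min_{[0,a_1/4]}S<0$ almost surely, (5.2) gives $\mathrm E\,Z_n(x)\to0$ along $n_M$. The coverage is at most $\mathrm P(Z_n(x)\ge\gamma/2)+o(1)$, which tends to zero along this sequence. ∎

**Proof of Proposition 3.5.** (a) Let $\bar f_k$ be the average of $f_0(X_l)$ over $X_l\in I_k$. This vector is nondecreasing, and projection is a contraction. So (2.1) and (5.1) give
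$$
\sum_kN_k(\theta_k^*-\bar f_k)^2\le\sum_kN_k(\theta_k-\bar f_k)^2=O_P(J).
$$
By the Cauchy–Schwarz inequality, $R_n:=\sum_k|\theta_k^*-\bar f_k|=O_P(J^{3/2}n^{-1/2})=o_P(1)$.

If the interval covers at $x\in I_k$, then the event $|Kx-\bar f_k|\le|\theta_k^*-\bar f_k|$ has posterior probability at least $\gamma/2$. For each draw, the points $x$ satisfying this inequality have total $G$-measure at most $2a_2R_n/K$. Hence
$$
1-M_n(f_0,\gamma)\le(2/\gamma)\,\mathrm E\min\{1,2a_2R_n/K\}+o(1)\to0.
$$

(b) Here (2.1) becomes
$$
N_k(\theta_k-K)=-w_k\lambda_k^{-2}K+w_k\sum_{X_l\in I_k}\varepsilon_l+\sigma\sqrt{vw_kN_k}\,\xi_k.
$$
By Kolmogorov's inequality, applied given the design, the partial sums of the last two terms are uniformly $O_P(\sqrt n)$. Fix $x\in(0,1)$, with $x\in I_j$. For some $c>0$,
$$
\max_{i<j}\sum_{k=i+1}^JN_k(\theta_k-K)\le-cJ(1-x)+O_P(\sqrt n).
$$
The right side is negative with probability tending to one. By (5.2), $Z_n(x)\to_P1$, so the coverage at $x$ tends to zero. Dominated convergence completes the proof. ∎

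## Appendix

**Lemma A.1.** *If an event $E$ is determined by $S$, has positive probability, and $0<s<v$, then*
$$
\mathrm E\,\mathrm P(E\mid W_1)^{-s}\le\mathrm P(E)^{-s(1+v)/(v-s)}.
$$

**Proof.** Let $\xi,\xi'$ be independent standard Gaussian vectors, and put $T_\rho F(\xi)=\mathrm E[F(\rho\xi+\sqrt{1-\rho^2}\,\xi')\mid\xi]$. Borell's reverse hypercontractive inequality [2] states that, for positive $F$,
$$
\|T_\rho F\|_b\ge\|F\|_a\qquad\text{whenever } b<a<1\text{ and }0\le\rho\le\sqrt{(1-a)/(1-b)}.
$$
It does not depend on the dimension. By martingale approximation, it extends to functions on Wiener space that are bounded and bounded away from zero.

Take $\rho^2=1/(1+v)$, $b=-s$ and $a=(v-s)/(1+v)$. Apply the inequality to $\mathbb 1_E+\epsilon$, viewed as a function of the standard Brownian motion $S/\sqrt{1+v}$, and let $\epsilon\downarrow0$. ∎

**Lemma A.2.** *Let Assumption D hold, $1\ll J\ll n^{1/2}$ and $1\ll m\le n$. Let $f_0\in\mathcal F(K)$, $x$, $b$ and $m$ be deterministic, possibly depending on $n$. Then the coupling described at (5.3) exists.*

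**Proof.** By (2.1), $V_i-d_i$ is the sum of a sampling term, a posterior noise term and a prior term.

*Sampling term.* List the errors in the order of their design points, moving away from the right endpoint of the first $b$ bins in each direction. Extend both lists with independent copies. This gives two independent i.i.d. sequences whose law does not depend on $n$.

Let $R_l$ be either of the resulting random walks, with steps standardized and signed as in $V_i$. Skorokhod embedding gives a Brownian motion $B$ such that, for each fixed $M$,
$$
\max_{l\le Mm}|R_l-B(l)|/\sqrt m\to_P0.
$$
By the Hájek–Rényi inequality, $\sup_{l>Mm}\sqrt m\,(|R_l|+|B(l)|)/l=O_P(M^{-1/2})$, uniformly in $m$. Together these give
$$
\sup_l\frac{|R_l-B(l)|}{\sqrt m\,(1+l/m)}\to_P0.
$$
Use the two processes $B(mt)/\sqrt m$ as the two halves of $W_1$.

*Posterior noise term.* Take $W_2$ independent of $(D_n,W_1,\sigma)$, with $\sigma$ conditionally independent of $W_1$ given $D_n$. Define the $\xi_k$ as standardized increments of $W_2$, so that this term equals
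$$
(\sigma/\sigma_0)\sqrt v\,W_2(t_i'),\qquad t_i'=m^{-1}\sum_{k=i+1}^bw_kN_k.
$$
On $E_n$, we have $|t_i'-t_i|=O(J/n)|t_i|$ uniformly in $i$. Also $\sigma\to_P\sigma_0$, and $W_2$ is continuous and $o(|t|)$ at infinity. So this term differs from $\sqrt v\,W_2(t_i)$ by $o_P(1)(1+|t_i|)$, uniformly in $i$.

*Prior term.* On $E_n$, the sum defining $V_i$ involves $O(Jm|t_i|/n)$ bins. By (5.1), the quantities $w_k\lambda_k^{-2}(\zeta_k-\bar Y_k)$ are uniformly $O_P(1)$. The prior term is therefore $O_P(J\sqrt m/n)|t_i|$. This is $o_P(1)|t_i|$, because $m\le n$ and $J\ll n^{1/2}$. ∎
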